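# LOW-TUBAL-RANK TENSOR COMPLETION WITHOUT INCOHERENCE: THE LOW-NOISE MINIMAX CONSTANT IS 1/e

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If a low-tubal-rank tensor is only known to have bounded entries, completion leaves an error even when the data are exact. This paper determines that error, including its constant. Consider $d_1\times d_2\times d_3$ tensors with $d_1\ge d_2$, tubal rank at most $r$ and entries bounded by $\alpha$. The minimax mean squared error from $N$ uniform samples is
$$(1+o(1))\,\frac{\alpha^2\,r d_1d_3}{e\,N},$$
provided that $rd_1d_3\ll N\ll d_1d_2d_3$, the noise level is $o(\alpha)$, and only $o(rd_1d_3/\log(d_1d_3))$ observations carry bounded corruptions. The shorter side $d_2$ does not appear, so the constant is not given by counting degrees of freedom. For exact data, a polynomial-time estimator comes arbitrarily close to this constant once $N/(rd_1d_3)$ exceeds a polylogarithmic factor.

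***Index Terms***— tensor completion, tubal rank, non-spikiness, sharp minimax constant

## 1. INTRODUCTION

Exact completion of a low-rank array requires incoherence, and for incoherent matrices the optimal sample size is now known [8]. A common alternative is to assume only that the entries are bounded by $\alpha$. Wang, Song, Wu, Lai and Jin [1] adopt this "non-spiky" assumption for robust low-tubal-rank completion, following the matrix analysis of [2].

Put $\epsilon=rd_1d_3/N$ and let $\sigma$ be the noise level. Apart from corruption terms, [1] bounds the error of a slice-weighted tubal nuclear norm (SwTNN) estimator by a multiple of $(\sigma\vee\alpha)^2\epsilon$ times a logarithm. It also proves a lower bound of order $(\sigma\wedge\alpha)^2\epsilon$. At $\sigma=0$ the lower bound vanishes and the upper bound does not. Remark 2 of [1] interprets the leftover term as the price of giving up incoherence.

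In this paper, we compute that price. Under sparse sampling with $\epsilon\to0$, and with negligible noise and corruption, it is $(1+o(1))\alpha^2\epsilon/e$. The guarantee of [1] can therefore be improved to this value, and no choice of weights or of estimator improves it further. To our knowledge, the result is new even for matrices.

The lower bound comes from a simple example. The main work is to show that no other family of tensors is harder. We prove a sharp inequality for estimating one slice from a known subspace, and then show that the hard horizontal slices and the hard lateral slices share a single rank budget.

## 2. PRELIMINARIES AND THE MAIN TOOLS

### 2.1. Notations

Throughout, $d_1\ge d_2\ge r\ge1$. Constants $C_\delta,c_\delta$ and those in $O_\delta(\cdot)$ depend only on $\delta$. Other symbols are collected in Table 1.

**Table 1**: Notations

| Symbol | Meaning | Symbol | Meaning |
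|---|---|---|---|
| $D$ | $d_1d_2d_3$ | $\tilde d$ | $(d_1+d_2)d_3$ |
| $p$ | $N/D$ | $\epsilon$ | $rd_1d_3/N$ |
| $\mathcal X(i,:,:)$ | horizontal slice | $\mathcal X(:,j,:)$ | lateral slice |
| $I^\perp$ | complement of $I$ | $M^{\mathsf H}$ | conjugate transpose |

The *Fourier slices* $\widetilde X_k$ of $\mathcal X$ are the frontal slices of its discrete Fourier transform along the third mode. The t-product $*$, the transpose and the t-SVD act on them as the matrix product, the conjugate transpose and the SVD [9]. Also $\|\mathcal X\|_{\rm F}^2=d_3^{-1}\sum_k\|\widetilde X_k\|_{\rm F}^2$. We always make conjugate choices at conjugate frequencies, so all tensors are real.

The tubal rank is $\max_k\operatorname{rank}\widetilde X_k$. We write $\operatorname{rk}\mathcal X=\sum_k\operatorname{rank}\widetilde X_k$, which is the rank of the real linear maps $z\mapsto\mathcal X*z$ and $z\mapsto z*\mathcal X$ on slices. A *contraction* is a tensor whose Fourier slices have spectral norm at most 1.

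A *Poisson sample of rate $q$* observes each coordinate $x$ an independent number $n_x\sim\mathrm{Poisson}(q)$ of times, with independent $\mathcal N(0,\sigma^2)$ noise.

### 2.2. Slice Regression and Rank Splitting

The first lemma is the source of the constant. All proofs are in Section 5.

**Lemma 1** *Let $v_1,\dots,v_n\in\mathbb R^m$ have norm at most 1, let $n_x$ be independent $\mathrm{Poisson}(q)$ variables, and let $0<s\le1$. Put $P=(I+s^{-1}\sum_xn_xv_xv_x^\top)^{-1}$. Then*
$$q\,\mathbb E\sum_xv_x^\top Pv_x\le\kappa(s)\,m,\qquad\kappa(s):=(1+s)e^{s-1}+2s\log(1/s).$$

Note that $\kappa(s)\to1/e$ as $s\to0$.

**Lemma 2** *Let $0<\delta<1$. A Poisson sample of rate $q$ is taken from $z\in\mathbb R^n$. For a suitable $C_\delta$, put $R_m=(e^{-1}+\delta+C_\delta\sigma^2)m/q$.*

*(I) Let $\Sigma\succeq0$ have rank at most $m$ and diagonal entries at most 1. Let $\hat z$ be kernel ridge regression with kernel $\Sigma$ and a suitable parameter $s=s(\delta)$. If $z=w+w'$, where $(w,w')$ is independent of the counts and the noise and $\mathbb Eww^\top\preceq\Sigma$, then*
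$$\mathbb E\|\hat z-z\|^2\le R_m+C_\delta\,\mathbb E\|w'\|^2 .$$

*(II) For every affine subspace $\mathbb V$ of dimension at most $m$, some estimator satisfies*
$$\mathbb E\|\hat z-z\|^2\le R_m+C_\delta\operatorname{dist}^2(z,\mathbb V)\quad\text{for all }z\in[-1,1]^n.$$

Sets $I\subset[d_1]$ and $J\subset[d_2]$ cut a tensor $\mathcal L$ into four blocks: the *corner* $\mathcal L_{11}$ on $I\times J$, the *arms* $\mathcal L_{12}$ on $I\times J^\perp$ and $\mathcal L_{21}$ on $I^\perp\times J$, and the *core* $\mathcal L_{22}$ on $I^\perp\times J^\perp$.

**Lemma 3** *If $\mathcal L$ has tubal rank at most $r$, there are a contraction $\mathcal W$ and tensors $\mathcal A,\mathcal B$ of tubal rank at most $r$ such that*
$$\mathcal L_{21}=\mathcal L_{22}*\mathcal W+\mathcal A,\qquad\|\mathcal L_{12}-\mathcal B\|_{\rm F}\le\|\mathcal L_{11}\|_{\rm F},\qquad\operatorname{rk}\mathcal A+\operatorname{rk}\mathcal B\le rd_3 .$$

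## 3. ROBUST TENSOR COMPLETION

### 3.1. The Observation Model

We use the model of [1]. The signal $\mathcal L^*$ has tubal rank at most $r$, the corruption $\mathcal S^*$ has support $\Theta_s$, and $\|\mathcal L^*\|_\infty\vee\|\mathcal S^*\|_\infty\le\alpha$. We observe positions $x_1,\dots,x_N$ and values
$$y_i=(\mathcal L^*+\mathcal S^*)_{x_i}+\xi_i,\qquad\xi_i\overset{i.i.d.}{\sim}\mathcal N(0,\sigma^2).$$
For an unknown fixed set of at most $N_S$ indices, the positions are fixed elements of $\Theta_s$ and together cover it. Hence $|\Theta_s|\le N_S$. The other positions are i.i.d. uniform on $\Theta_s^\perp$. The shape of $\Theta_s$ is unrestricted, so both element sparse and slice sparse corruptions are included.

### 3.2. Problem Formulation

We study the minimax risk
$$\mathfrak R:=\inf_{(\hat{\mathcal L},\hat{\mathcal S})}\ \sup\ \frac1D\,\mathbb E\big(\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2+\|\hat{\mathcal S}-\mathcal S^*\|_{\rm F}^2\big),$$
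where the supremum is over all instances above. Estimators may depend on $(r,\alpha,\sigma,N_S)$. Since the loss is convex, allowing randomized estimators does not change $\mathfrak R$.

## 4. STATISTICAL PERFORMANCE

**Theorem 1 (Upper bound)** *Let $0<\delta<1$, $N\le D$ and $\sigma\le\alpha$. Then*
$$\mathfrak R\le\Big(\frac1e+\delta\Big)\alpha^2\epsilon+C_\delta\Big(\alpha^2\epsilon^{4/3}+\sigma^2\epsilon+\alpha^2\frac{N_S\log\tilde d}{N}\Big).$$

**Theorem 2 (Minimax lower bound)** *For all $N,\sigma,N_S$ and every integer $1\le m\le d_2/r$,*
$$\mathfrak R\ge\alpha^2\,\frac{rm}{d_2}\Big(1-\frac mD\Big)^N .$$
*In particular, if $N\le D$ and $\epsilon\le1/2$, then $\mathfrak R\ge(1-p^2/2-4\epsilon^2)\,\alpha^2\epsilon/e$.*

**Corollary 1 (Sharp asymptotics)**

*(I) If $\epsilon\to0$, $p\to0$, $\sigma/\alpha\to0$ and $N_S\log\tilde d=o(rd_1d_3)$, then*
$$\mathfrak R=(1+o(1))\,\frac{\alpha^2rd_1d_3}{eN}.$$

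*(II) If $\sigma=N_S=0$, $N\ge D$ and $r/d_2\to0$, then $\mathfrak R=(1+o(1))\,\alpha^2(r/d_2)(1-1/D)^N$.*

The estimator behind Theorem 1 uses an exhaustive search. For exact data this can be avoided.

**Theorem 3 (Polynomial time)** *There is an absolute constant $c$ with the following property. Let $0<\delta<1$, $\sigma=N_S=0$, $N\le D$ and $\epsilon\le c_\delta/\log^c\tilde d$. Then a randomized estimator, computed by polynomially many arithmetic operations and SVDs, has risk at most $(e^{-1}+\delta)\alpha^2\epsilon$.*

**Remark 1 (Relation to earlier work)**

(I) For matrices, the logarithm in the upper bound was removed in [3, 4], with unspecified constants. Sharp constants are known for incoherent completion [6] and for denoising by singular value thresholding [7]. Both are proportional to $\sigma^2$ and do not describe the term studied here.

(II) The example in Theorem 2 uses the familiar device of copying each entry about $1/p$ times [5]. What is new is that this example is asymptotically least favorable.

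(III) For vectors drawn from an orthonormal system and $s\to0$, Lemma 1 becomes the classical missing mass bound [10]. Differential equations for residual traces were used earlier in [11, 12].

(IV) Setting heavy rows and columns aside and repairing them by regression is an idea of Kelner et al. [13]. Lemma 3 is an application of the CS decomposition. Lemma 4 below is a standard complexity regularization bound [14].

**Remark 2 (Degrees of freedom)** The rate in [1] is explained by the parameter count $rd_3(d_1+d_2-r)$. At fixed $d_1$, this count nearly doubles from tall tensors to square ones, but the risk in Corollary 1(I) stays the same. Moreover, the example in Theorem 2 has a fixed right factor. Revealing that factor therefore does not lower the minimax risk to first order.

## 5. PROOFS

By scaling, we take $\alpha=1$. We often use the identity
$$\mathbb E\,n\phi(n)=\mu\,\mathbb E\,\phi(n+1)\quad\text{for }n\sim\mathrm{Poisson}(\mu).\tag{1}$$

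### 5.1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let the $n_x$ be Poisson processes of rate $q$ in time $t\in[0,1]$. Put $u_x=v_x^\top Pv_x\in[0,1]$ and
$$g(t)=q\,\mathbb E\sum_xu_x,\qquad h(t)=\mathbb E\operatorname{tr}P,\qquad f(t)=q\,\mathbb E\sum_x\frac{u_x^2}{s+u_x}.$$
An arrival at $x$ subtracts $Pv_xv_x^\top P/(s+u_x)$ from $P$ and turns $u_x$ into $su_x/(s+u_x)$. By (1),
$$m-h=s^{-1}\mathbb E\sum_xn_xu_x=tq\,\mathbb E\sum_x\frac{u_x}{s+u_x}.$$
Consequently
$$tg\le(1+s)(m-h),\qquad g-f=s(m-h)/t\le sm/t.\tag{2}$$

Since $\|v_x\|\le1$, Jensen's inequality gives $v_x^\top P^\beta v_x\ge u_x^\beta$ for $\beta\ge1$. Hence
$$h'=-q\,\mathbb E\sum_x\frac{v_x^\top P^2v_x}{s+u_x}\le-f .$$
Next let $M=q\sum_x(s+u_x)^{-1/2}P^{1/2}v_xv_x^\top P^{1/2}$. Symmetrizing in $x,y$ and using the AM–GM inequality,
$$-g'=q^2\,\mathbb E\sum_{x,y}\frac{(v_x^\top Pv_y)^2}{s+u_x}\ge\mathbb E\|M\|_{\rm F}^2\ge2\,\mathbb E\operatorname{tr}(MP^{1/2})-h\ge2f-h .$$
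The middle step is $\|M-P^{1/2}\|_{\rm F}^2\ge0$. The last step uses $\beta=3/2$ and $u^{3/2}(s+u)^{-1/2}\ge u^2/(s+u)$.

Define $\Phi(t)=e^{t-1}\big(tg+(1-t)h\big)$. The two derivative bounds and (2) give
$$\Phi'=e^{t-1}\big((1+t)g-th+tg'+(1-t)h'\big)\le e^{t-1}(1+t)(g-f)\le2sm/t .$$
By (2), also $\Phi(s)\le(1+s)e^{s-1}m$. Integrating over $[s,1]$ yields $g(1)=\Phi(1)\le\kappa(s)m$. ∎

**Proof of Lemma 2.** (I) Write $\Sigma=VV^\top$ with $V\in\mathbb R^{n\times m}$. The rows $v_x$ of $V$ have norm at most 1. The estimator is $\hat z=Vb$, where $b$ minimizes $\sum_i(y_i-v_{x_i}^\top b)^2+s\|b\|^2$. It is linear in the observed values, so we can treat $w'$ separately.

We have $w=Vb_0$ with $\mathbb Eb_0b_0^\top\preceq I$. Given the counts, the mean squared error due to $w$ and the noise is at most
$$\operatorname{tr}V\big(P^2+\tfrac{\sigma^2}{s}(P-P^2)\big)V^\top\le(1+\sigma^2/s)\sum_xu_x .$$
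By Lemma 1, its mean is at most $(1+\sigma^2/s)\kappa(s)m/q$.

Now apply the rule to noiseless observations of $w'$, and let $\zeta_x=w'_x-v_x^\top b$. Comparison with $b=0$ shows that $\sum_xn_x\zeta_x^2\le\sum_xn_xw_x'^2$. One more observation at $x$ multiplies $\zeta_x$ by $s/(s+u_x)\ge s/(s+1)$. So (1) gives
$$\mathbb E\|\zeta\|^2\le(1+1/s)^2\,\mathbb E\|w'\|^2 .$$
Combine the two parts with $\|a+a'\|^2\le(1+s)\|a\|^2+(1+1/s)\|a'\|^2$, and take $s$ small.

(II) If $m=0$, output the single point of $\mathbb V$. Otherwise, let $z$ follow any prior on the cube, with mean $\mu$. Let $w$ be the projection of $z-\mu$ onto the top $m\wedge n$ principal directions, and let $w'=z-\mu-w$. Then $\mathbb E\|w'\|^2\le\mathbb E\operatorname{dist}^2(z,\mathbb V)$. Also $\Sigma:=\operatorname{Cov}(w)\preceq\operatorname{Cov}(z)$ has diagonal entries at most 1. Part (I) with $\delta/2$, followed by clipping to the cube, proves the claim on average over the prior, with slack $\delta m/(2q)$.

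Fan's theorem [15] says that $\inf_Y\max_X\phi=\max_X\inf_Y\phi$ if $X$ is compact and convex, $Y$ is convex, and $\phi$ is concave and continuous on $X$ and convex on $Y$. Take for $X$ the priors, with the weak topology. Take for $Y$ the cube-valued estimators that are continuous in the observed values. Applying the theorem to $\phi=\mathbb E[\|\hat z-z\|^2-C_\delta\operatorname{dist}^2(z,\mathbb V)]$ proves (II).

The slack also lets us restrict $\mathbb V$ to a countable dense family, so the estimator can be chosen measurably in $\mathbb V$. ∎

**Proof of Lemma 3.** Write a Fourier slice of $\mathcal L$ as
$$\sum_{l=1}^r\binom{x_l'}{x_l}\binom{y_l}{z_l}^{\mathsf H},$$
with blocks indexed by $(I,I^\perp)$ and $(J,J^\perp)$, and with orthonormal right vectors. After a unitary change of basis, the $y_l$ are pairwise orthogonal. Then so are the $z_l$. Let $S=\{l:\|y_l\|\le\|z_l\|\}$ and put
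$$W=\sum_{l\in S}\frac{z_ly_l^{\mathsf H}}{\|z_l\|^2},\qquad A=\sum_{l\notin S}x_ly_l^{\mathsf H},\qquad B=\sum_{l\in S}x_l'z_l^{\mathsf H}.$$
Then $\|W\|\le1$, $L_{21}=L_{22}W+A$ and $\operatorname{rank}A+\operatorname{rank}B\le r$. Finally,
$$\|L_{12}-B\|_{\rm F}^2=\sum_{l\notin S}\|x_l'\|^2\|z_l\|^2\le\sum_l\|x_l'\|^2\|y_l\|^2=\|L_{11}\|_{\rm F}^2.\qquad∎$$

### 5.2. Proof of Theorem 1

We first give the estimator a *hint* $\omega$ from a countable set with fixed weights satisfying $\sum_\omega\pi(\omega)\le1$. The hint may depend on the unknown instance, the training data and extra randomness. Its *cost* is $\mathbb E\log(1/\pi(\omega))$, and the costs of successive hints add. The next lemma removes the hint by validation.

**Lemma 4** *Let $\sigma\le1$. Let $\mathcal T$ and fixed candidates $\mathcal G_\omega$ have entries in $[-1,1]$, and put $\ell_\omega=\|\mathcal G_\omega-\mathcal T\|_{\rm F}^2/D$. Take $n$ i.i.d. uniform noisy observations of $\mathcal T$. Independently of the noise, alter the positions and noiseless values of at most $n'$ of them on average, keeping these values in $[-2,2]$. Let $\hat\omega$ minimize the residual sum of squares plus $(4/\delta)\log(1/\pi(\omega))$. Then, for every $\omega$,*
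$$(1-\delta)\,\mathbb E\ell_{\hat\omega}\le\ell_\omega+\frac{4\log(1/\pi(\omega))}{\delta n}+\frac{38n'}{n}.$$

*Proof.* Let $u_i\in[-2,2]$ be the entry of $\mathcal G_\omega-\mathcal T$ at the $i$th position before alteration. Put $Z_\omega=\sum_i(u_i^2-2\xi_iu_i)$ and $t=\delta/4$. Then
$$\mathbb Ee^{-t(u_i^2-2\xi_iu_i)}\le\mathbb Ee^{-(t-2t^2)u_i^2}\le1-(t-4t^2)\ell_\omega\le e^{-t(1-\delta)\ell_\omega}.$$
Summing over $\omega$ with weights $\pi$ and using Jensen's inequality,
$$\mathbb E\sup_\omega\big[(1-\delta)n\ell_\omega-Z_\omega-t^{-1}\log(1/\pi(\omega))\big]\le0 .$$
The residual sum of squares differs from $Z_\omega+\sum_i\xi_i^2$ by at most $9+10|\xi_i|$ per altered index. This bound is uniform in $\omega$, and its total has mean at most $19n'$. Now use the definition of $\hat\omega$ and $\mathbb EZ_\omega=n\ell_\omega$. ∎

**Lemma 5** *Let $\mathcal E\in\mathbb R^{d_1\times d_2\times d_3}$ be within Frobenius distance $\eta$ of a tensor of tubal rank at most $r'\le d_2$. Suppose that its horizontal and lateral slices have squared norm at most $\beta d_1d_3$. Let $K\ge2$ and $q\le1$. From two Poisson samples of rate $q$ and a hint of cost $O(r'd_2d_3\log K/K)$, one obtains, without knowing $\beta$ or $\eta$, an estimate $\hat{\mathcal E}$ of tubal rank at most $r'$ with*
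$$\mathbb E\|\hat{\mathcal E}-\mathcal E\|_{\rm F}^2\le\eta^2+2K^2r'\nu,\qquad\nu:=(\beta+\sigma^2)d_1d_3/q .$$

*Proof.* Let $\mathcal V\in\mathbb R^{d_2\times r'\times d_3}$ hold the leading right singular slices of $\mathcal E$. Then $\|\mathcal E-\mathcal E*\mathcal V*\mathcal V^\top\|_{\rm F}\le\eta$, $\|\mathcal V\|_{\rm F}^2=r'$ and $\|\mathcal V\|_1\le r'\sqrt{d_2d_3}$.

Round the entries of $\mathcal V$, independently and without bias, to adjacent multiples of $\Delta=K/\sqrt{d_2d_3}$. Call the result $\mathcal V'$. The hint is the integer tensor $\omega=\mathcal V'/\Delta$, which has $\mathbb E\|\omega\|_1\le r'd_2d_3/K$. With $\pi(\omega)\propto K^{-\|\omega\|_1}$, its cost is at most $r'd_2d_3\big(\frac{\log K}K+\log\frac{K+1}{K-1}\big)$.

An entry $v$ has rounding variance at most $\min(\Delta|v|,\Delta^2/4)$. Therefore
$$\mathbb E\|\mathcal V'\|_{\rm F}^2\le(1+K)r',\qquad\mathbb E\|\mathcal E*(\mathcal V'-\mathcal V)\|_{\rm F}^2\le\tfrac14\Delta^2r'd_3\|\mathcal E\|_{\rm F}^2\le\tfrac14K^2r'\nu .$$

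From each sample, form a tensor by summing the observations at each position and dividing by $q$. The resulting $\mathcal Y_1,\mathcal Y_2$ have mean $\mathcal E$ and independent entries. Their variances sum to at most $\nu$ over any horizontal or lateral slice. Hence
$$\mathbb E\|\mathcal Y_1*\mathcal V'-\mathcal E*\mathcal V\|_{\rm F}^2\le(1+K+K^2/4)\,r'\nu .$$
Let $\mathcal U$ hold the first $r'$ left singular slices of $\mathcal Y_1*\mathcal V'$, and put $\hat{\mathcal E}=\mathcal U*\mathcal U^\top*\mathcal Y_2$. By orthogonality,
$$\|\hat{\mathcal E}-\mathcal E\|_{\rm F}^2\le\|\mathcal U^\top*(\mathcal Y_2-\mathcal E)\|_{\rm F}^2+\|\mathcal Y_1*\mathcal V'-\mathcal E*\mathcal V\|_{\rm F}^2+\eta^2 .$$
The first term has mean at most $r'\nu$, and the claim follows. ∎

We now prove the theorem. Put
$$\rho=\epsilon^{4/3}+\sigma^2\epsilon+N_S\log\tilde d/N,\qquad\tau=\epsilon^{2/3}.$$
Since $N\le D$, we have $1/N\le\epsilon^2$ and $N_S=O(\rho D)$. It suffices to take $\delta\le1/20$ and obtain the leading constant $e^{-1}+O(\delta)$. We may assume $\epsilon\le\delta$ and $N_S\le\delta N$, since otherwise the zero estimator meets the bound.

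Take $\hat{\mathcal S}=0$. Let $\mathcal T$ be $\mathcal L^*$ with its entries on $\Theta_s$ set to zero, so that $\|\mathcal T-\mathcal L^*\|_{\rm F}^2\le N_S$. At an extra risk of $5N_S/D$, it suffices to estimate $\mathcal T$ by a tensor with entries in $[-1,1]$.

**Step 1: preparing the samples.** Move each clean observation, with probability $|\Theta_s|/D$, to a uniform position in $\Theta_s$, and replace its value by pure noise. This produces i.i.d. uniform observations of $\mathcal T$, with at most $N_S$ moves on average.

Reserve the last $\lceil\delta N\rceil$ observations for validation. The coupling above shows that they satisfy the hypothesis of Lemma 4 with $n'=2N_S$.

For the remaining observations, the hint lists the corrupted indices, which are deleted, and the moves, whose noise the estimator simulates. Its cost is $O(1+N_S\log\tilde d)$. At least $(1-3\delta)N$ i.i.d. observations of $\mathcal T$ remain.

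A Poisson variable of mean $(1-4\delta)N$ exceeds $(1-3\delta)N$ with probability at most $1/(\delta^2N)\le\epsilon^2/\delta^2$. On that event we output zero. At this extra risk, we may assume that we have independent Poisson samples of $\mathcal T$: five *small* ones of rate $\delta p$, and a *main* one of rate $q=(1-9\delta)p$.

**Step 2: the core.** We use Lemma 5 twice, with $K=K(\delta)$ so large that the two hints together cost at most $\delta^3rd_1d_3$.

First take $\mathcal E=\mathcal T$, $\beta=1$ and $r'=r$. Since $rd_1d_3/p=\epsilon D$, we obtain $\mathcal T_1$ with
$$\mathbb E\|\mathcal T-\mathcal T_1\|_{\rm F}^2\le N_S+C_\delta\epsilon D .$$
The hint then names the sets $I$ and $J$ of the $\lfloor\tau d_1\rfloor$ horizontal and $\lfloor\tau d_2\rfloor$ lateral slices of $\mathcal T-\mathcal T_1$ with the largest norms. This costs at most $2\tau d_1\log(e/\tau)$.

Next let $\mathcal E$ equal $\mathcal T-\mathcal T_1$ on the core and zero elsewhere. Samples of $\mathcal E$ can be simulated from samples of $\mathcal T$. Conditionally on the past, Lemma 5 applies with
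$$\beta=\|\mathcal T-\mathcal T_1\|_{\rm F}^2/(\tau D),\qquad r'=2r\wedge d_2,\qquad\eta^2=N_S .$$
Let $\hat{\mathcal L}_{22}$ be the core of $\mathcal T_1+\hat{\mathcal E}$. It has tubal rank at most $3r$, and
$$\mathbb E\|\hat{\mathcal L}_{22}-\mathcal L^*_{22}\|_{\rm F}^2\le4N_S+C_\delta\Big(\frac{\epsilon+N_S/D}{\tau}+\sigma^2\Big)\epsilon D=O_\delta(\rho D).\tag{3}$$
We estimate the corner by zero, with squared error at most $\tau^2D\le\rho D$.

**Step 3: the arms.** Apply Lemma 3 to $\mathcal L^*$. By the t-SVD,
$$\mathcal A=\mathcal Q_A*\mathcal F_A,\qquad\mathcal B=\mathcal F_B*\mathcal Q_B,$$
where $\mathcal Q_A,\mathcal Q_B$ are contractions. The factors $\mathcal F_A\in\mathbb R^{r\times|J|\times d_3}$ and $\mathcal F_B\in\mathbb R^{|I|\times r\times d_3}$ have the same Frobenius norm and the same $\operatorname{rk}$ as $\mathcal A$ and $\mathcal B$, respectively. Let $\mathcal U$ hold the first $3r\wedge|I^\perp|$ left singular slices of $\hat{\mathcal L}_{22}$, and put $\mathcal H=\mathcal U^\top*\mathcal L_{22}^**\mathcal W$.

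Each of $\mathcal F_A,\mathcal F_B,\mathcal H$ has Frobenius norm at most $2\sqrt D$ and has $n\le3\tau rd_1d_3$ entries. In such a ball, $\operatorname{rk}$ takes at most $n+1$ values. By the volume bound, each level set of $\operatorname{rk}$ contains an $\epsilon\sqrt D$-net of itself with at most $(5/\epsilon)^n$ points. So a hint of cost $O(\tau rd_1d_3\log(1/\epsilon))$ supplies $\epsilon\sqrt D$-approximations $\mathcal F_A',\mathcal F_B',\mathcal H'$ with unchanged $\operatorname{rk}$. They satisfy
$$\|\mathcal L_{21}^*-\mathcal U*\mathcal H'-\mathcal Q_A*\mathcal F_A'\|_{\rm F}\le\|\hat{\mathcal L}_{22}-\mathcal L_{22}^*\|_{\rm F}+2\epsilon\sqrt D,$$
$$\|\mathcal L_{12}^*-\mathcal F_B'*\mathcal Q_B\|_{\rm F}\le(\tau+\epsilon)\sqrt D .$$

Assign to the $i$th horizontal slice of $\mathcal T_{21}$ the affine space $(\mathcal U*\mathcal H')(i,:,:)+\{z*\mathcal F_A'\}$, of dimension $\operatorname{rk}\mathcal A$. Assign to each lateral slice of $\mathcal T_{12}$ the space $\{\mathcal F_B'*z\}$, of dimension $\operatorname{rk}\mathcal B$. The estimator knows these spaces. By the last two displays and (3), the squared distances from the slices to their spaces have total mean $O_\delta(\rho D)$.

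Apply Lemma 2(II) to every such slice, using the main sample. The dimensions add up to at most
$$d_1\operatorname{rk}\mathcal A+d_2\operatorname{rk}\mathcal B\le rd_1d_3 .$$
After clipping, the hinted estimate of $\mathcal T$ therefore has mean squared error per entry at most
$$\frac{e^{-1}+\delta}{1-9\delta}\,\epsilon+O_\delta(\rho).$$

**Step 4: removing the hint.** Since $\tau\epsilon\log(1/\epsilon)=O(\epsilon^{4/3})$, the total cost is at most $\delta^3rd_1d_3+O(\rho N)$. Form the clipped estimate for every possible hint, using zero if the hint is malformed. Apply Lemma 4 conditionally on everything used in training. This adds $O(\delta\epsilon)+O_\delta(\rho)$ to the risk and completes the proof. ∎

### 5.3. Proofs of Theorem 2 and Corollary 1

Take $\mathcal S^*=0$, and split the first $rm$ lateral indices into $r$ groups of size $m$. For $j$ in group $l$, put $\mathcal L^*_{ijk}=\chi_{ilk}$, where the $\chi_{ilk}$ are independent uniform signs. Set all other entries to zero. There are at most $r$ distinct nonzero lateral slices, so the tubal rank is at most $r$.

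With probability $(1-m/D)^N$, no copy of a given sign is sampled. On that event, every estimator has conditional mean squared error at least 1 on each copy. The copies fill a fraction $rm/d_2$ of the tensor, which proves the first bound.

For the second bound, take $m=\lceil1/p\rceil$ and $x=mp\in[1,1+p]$. Then $rm/d_2=\epsilon x\le1$. Now use
$$(1-x/N)^N\ge e^{-x}(1-x^2/N)\ge e^{-x}(1-4\epsilon^2),\qquad xe^{-x}\ge e^{-1}(1-p^2/2).$$

Corollary 1(I) follows from Theorems 1 and 2, because $\delta$ is arbitrary.

In Corollary 1(II), the lower bound is the case $m=1$. For the upper bound, apply Theorem 1 to the first $D$ observations, which gives risk $(1+o(1))r/(ed_2)$. Then overwrite every entry seen in the other observations. This multiplies the risk by $(1-1/D)^{N-D}$, and $(1-1/D)^D\to1/e$. ∎

### 5.4. Proof of Theorem 3

Again take $\delta\le1/20$. Form the six Poisson samples of Step 1, which now needs no hint. Keep $\tau=\epsilon^{2/3}$, and put
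$$\theta^2=d_1d_3/p,\qquad\eta=\epsilon^{1/6}\theta,\qquad\lambda=\epsilon^{1/12}\theta .$$
Then $r\theta^2=\epsilon D$, $r\le\tau d_1$, $1/p\le\epsilon d_1d_3$ and $1/p\le\sqrt\epsilon\,\theta$.

Write $a\lesssim b$ if $a\le C_\delta b\log^{O(1)}\tilde d$ with probability $1-O(\tilde d^{-2})$, simultaneously for all slices concerned. We clip the output, and $1/\tilde d\le\epsilon$, so failures add only $O(\epsilon^2)$ to the risk. For $c$ large and $c_\delta$ small, every quantity below that is $\lesssim\eta$ is at most $\lambda/2$.

A small sample reveals each entry independently with probability $q_0=1-e^{-\delta p}$. The *rescaled observation* of a block $\mathcal X$ divides the revealed entries by $q_0$ and is zero elsewhere. Suppose $\|\mathcal X\|_\infty\le2$. Let $Z$ be a Fourier slice of the error of this observation, and let $M$ be a fixed matrix with $\|M\|\le1$ and at most $d_1$ rows. The matrix Bernstein inequality [16] gives
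$$\mathbb P(\|MZ\|\ge t)\le2d_1\exp\Big(\frac{-t^2/2}{v+2t/(3q_0)}\Big),$$
where $q_0v=\max_i\|\mathcal X(i,:,:)\|_{\rm F}^2\vee\max_j\sum_{i,k}\mathcal X_{ijk}^2\|M(:,i)\|^2$. This has two consequences.

(a) If all horizontal and lateral slices of $\mathcal X$ have squared norm $\lesssim\beta d_1d_3$, with $\beta\ge\epsilon$, then $\|Z\|\lesssim\sqrt\beta\,\theta$.

(b) If $\operatorname{rank}M$ and the number of lateral slices of $\mathcal X$ are both $\lesssim\tau d_1$, then $\|MZ\|\lesssim\sqrt\tau\,\theta$.

**The core.** If $\operatorname{rank}X\le r$, the rank-$r$ truncation of $X+Z$ differs from $X$ by a matrix of rank at most $2r$ and norm at most $2\|Z\|$. Truncate the t-SVD of the first rescaled observation of $\mathcal L^*$, and clip it. By (a), the result $\mathcal T_1$ satisfies $\|\mathcal L^*-\mathcal T_1\|_{\rm F}^2\lesssim\epsilon D$.

From the second sample, estimate the squared slice norms of $\mathcal L^*-\mathcal T_1$ by summing the revealed squares and dividing by $q_0$. Let $I$ and $J$ index the horizontal and lateral slices whose estimates exceed $\epsilon^{1/3}d_1d_3$. By Chernoff's bound, for each slice and for the whole tensor, the estimate and the true value agree within a factor 2, up to an additive $O(\log\tilde d/q_0)$. Hence $|I|,|J|\lesssim\tau d_2$, and all other slices have squared norm $\lesssim\epsilon^{1/3}d_1d_3$.

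On the core, add to $\mathcal T_1$ the third rescaled observation of $\mathcal L^*-\mathcal T_1$, and truncate to tubal rank $r$. Call the result $\hat{\mathcal L}_{22}$. Estimate the corner by zero. By (a) and the sizes of $I,J$,
$$\|\hat{\mathcal L}_{22}-\mathcal L_{22}^*\|_{\rm F}^2+\|\mathcal L_{11}^*\|_{\rm F}^2\lesssim r\eta^2=\epsilon^{4/3}D.\tag{4}$$

**A kernel for each arm.** Work in one Fourier slice. Let $Y_i=L_{21}+Z_i$, $i=1,2$, be the rescaled observations of $\mathcal L_{21}^*$ from the last two small samples. Let $\Pi$ project onto the orthogonal complement of the column space of $\hat L_{22}$. Put $X=\Pi L_{21}$, and let $\Pi_0$ project onto the column space of $X$. The estimator computes
$$G=Y_1-\Pi Y_1,\qquad\Gamma=\operatorname{Herm}(Y_1^{\mathsf H}\Pi Y_2),\qquad F_0=(\Gamma_+)^{1/2},$$
where $\operatorname{Herm}$ is the Hermitian part and $\Gamma_+$ is the positive part of $\Gamma$.

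By (b), the matrix $L_{21}-G-X$, which has rank at most $r$, has norm $\lesssim\eta$. Put $X'=X+\Pi_0(Z_1+Z_2)/2$ and $Z'=\Pi_0(Z_1-Z_2)/2$. Then
$$\Gamma=X'^{\mathsf H}X'-Z'^{\mathsf H}Z'+\operatorname{Herm}\big(Z_1^{\mathsf H}(\Pi-\Pi_0)Z_2\big).$$
By (b), $\|X'-X\|$ and $\|Z'\|$ are $\lesssim\sqrt\tau\theta$. By (a), $\|Z_1\|\lesssim\theta$. Conditioning on $Z_1$ and using (b), the last term has norm $\lesssim\sqrt\tau\theta^2=\eta^2$. Thus $\|\Gamma-X'^{\mathsf H}X'\|\lesssim\eta^2$, and the same holds with $\Gamma_+$ in place of $\Gamma$.

Let $X'=Q|X'|$ be the polar decomposition. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ [17], so $\|F_0-|X'|\|\lesssim\eta$. It follows that
$$\|X-QF_0\|\lesssim\eta,\qquad\|F_0-Q^{\mathsf H}X\|\lesssim\eta,$$
and that corresponding singular values of $F_0$ and $X$ differ by at most $\lambda/2$.

Obtain $F_1$ from $F_0$ by setting the eigenvalues that are at most $\lambda$ to zero. Then $\operatorname{rank}F_1\le r$. In tensor notation,
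$$\|\mathcal X-\mathcal Q*\mathcal F_1\|_{\rm F}^2\le8r\lambda^2,\qquad\|\mathcal F_1-\mathcal Q^\top*\mathcal X\|_{\rm F}^2\le8r\lambda^2 .$$

Let $n=|I^\perp|$. The lateral slices of $\mathcal Q^\top*\mathcal X$ have norm at most $\sqrt{nd_3}$. Scale any longer lateral slice of $\mathcal F_1$ down to this norm, and call the result $\mathcal F$. This preserves ranks and moves $\mathcal F_1$ by at most $\sqrt{8r}\lambda$. Therefore
$$\mathcal L_{21}^*-\mathcal G=\mathcal Q*\mathcal F+\mathcal R,\qquad\|\mathcal R\|_{\rm F}^2=O(r\lambda^2)=O(\epsilon^{7/6}D).\tag{5}$$

By Lemma 3, $X=\Pi A+\Pi(L_{22}-\hat L_{22})W$. Counting the singular values of $X$ above $\lambda/2$ over all frequencies, and using (4), gives
$$\operatorname{rk}\mathcal F-\operatorname{rk}\mathcal A\lesssim d_3r\eta^2/\lambda^2=\epsilon^{1/6}rd_3.\tag{6}$$

Treat the other arm in the same way, after transposing it and with $\Pi$ equal to the identity. Then $n=|J^\perp|$, and (6) holds with $\mathcal B$ in place of $\mathcal A$, because $\|\mathcal L_{12}^*-\mathcal B\|_{\rm F}^2\le\|\mathcal L_{11}^*\|_{\rm F}^2\lesssim r\eta^2$.

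**Regression.** Define a kernel on horizontal slices by
$$\langle z,\Sigma z\rangle=\|\mathcal F*z^\top\|_{\rm F}^2/(nd_3).$$
It has rank $\operatorname{rk}\mathcal F$ and diagonal entries at most 1. Using the main sample, apply the rule of Lemma 2(I) to each horizontal slice of $\mathcal L_{21}^*-\mathcal G$, and add $\mathcal G$ back.

The kernel is invariant under cyclic shifts of the third index, and so is the risk of this rule. We may therefore average over a uniformly random slice with a uniformly random shift. If $w$ is the corresponding shifted slice of $\mathcal Q*\mathcal F$, then
$$\mathbb E\langle w,z\rangle^2=\|\mathcal Q*\mathcal F*z^\top\|_{\rm F}^2/(nd_3)\le\langle z,\Sigma z\rangle .$$
By Lemma 2(I) and (5), the expected squared error on this arm is at most
$$(e^{-1}+\delta)\,n\operatorname{rk}\mathcal F/q+O_\delta(\epsilon^{7/6}D).$$

Add the two arms, and use (4), (6) and $\operatorname{rk}\mathcal A+\operatorname{rk}\mathcal B\le rd_3$. The risk is at most
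$$\Big(\frac{e^{-1}+\delta}{1-9\delta}+C_\delta\,\epsilon^{1/6}\log^{O(1)}\tilde d\Big)\epsilon .$$
Choosing $c$ and $c_\delta$ suitably and rescaling $\delta$ proves the theorem. ∎

## 6. CONCLUSION

When $rd_1d_3\ll N\ll D$ and noise and corruption are negligible, assuming an entry bound in place of incoherence costs $(1+o(1))\alpha^2rd_1d_3/(eN)$ in minimax risk. For exact data, this value is approached in polynomial time under polylogarithmic oversampling. We have not determined the constant when $\sigma/\alpha$ is fixed and positive, or when corruption contributes at the leading order. It also remains open whether some tuning of the SwTNN estimator attains $1/e$.
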